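\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,booktabs,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lb}{\bar\lambda}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Sparse Hierarchical Personalized Federated Learning at the Optimal Rate of the Dense Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Personalized federated learning with sparsity penalties gives every client a small model of its own. However, the penalties enter the known convergence rates. The bounds of Liu, Wang, Shao and Li for their client-edge-cloud method sFedHP are sublinear, and they diverge as the smoothed penalty approaches the $\ell_1$-norm. We show that sparsity need not change the rate. Suppose that the losses are $\mu$-strongly convex and $L$-smooth, the personalization weight is $\lb$, and $S$ of the $N$ edge servers take part in a round. Our method halves its error bound every $\mathcal O(N/S+(1+\sqrt N/S)\sqrt\kappa)$ cloud rounds, where $\kappa=1+\min\{L,\lb\}/\mu$. This count does not depend on the penalty weights, the smoothing level, the data heterogeneity or the number of clients per edge, and it covers the exact $\ell_1$-norm. Each message consists of $\mathcal O(1)$ vectors and logarithmically many bits per coordinate. A lower bound for zero-respecting methods shows that the rate is optimal up to a constant when $\kappa\ge\min\{N,N^2/S^2\}$. For nonconvex losses and full participation, a second method attains the rate $\mathcal O(L\Delta_F/T)$ of gradient descent without penalties.
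\end{abstract}

\section{Introduction}
\IEEEPARstart{F}{ederated} learning (FL) trains a model on data that stay with the clients~\cite{fedavg}. When the clients' distributions differ, a common remedy is to give each client a personalized model and tie it to a global model by a quadratic penalty~\cite{pfedme}. When the link to the cloud is slow, edge servers can merge the messages of nearby clients~\cite{hier}. Liu et al.~\cite{sfedhp} combined these ideas with sparsity. Their method \texttt{sFedHP} puts a smoothed $\ell_1$-penalty on the personalized and the global models, with weights $\gamma_1,\gamma_2$ and smoothing level $\rho$.

Their main result~\cite[Theorem 2]{sfedhp} bounds the average optimality gap over $T$ cloud rounds by
\begin{equation}\label{eq:old}
\frac{\|w^0-w^*\|^2}{\tilde\eta T}+\frac{8\lb^2\delta^2}{\mu_F}+\tilde\eta M_2,
\qquad\text{with}\quad \tilde\eta\le\frac1{9(\lambda_2+\gamma_2/\rho)} .
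\end{equation}
Here $\delta$ is the error of the local solver and $M_2$ grows with the heterogeneity. Their nonconvex result~\cite[Theorem 3]{sfedhp} has the same form. They argue that sparsity costs little speed, provided that the penalty weight is tiny. For fixed weights, \eqref{eq:old} becomes vacuous as $\rho\to0$, which is the limit in which the models have exact zeros.

The penalty on the global model can be handled by a proximal step. The penalty on the personalized models is the real obstacle. It lies inside each client's Moreau envelope, and it raises the curvature of that envelope to $\lb$ in regions that depend on the client's data. The cloud does not know these regions, and an average of gradients does not reveal them.

\subsection{Main Contributions}
(1) We propose \texttt{sFedOS} (sparse FL with offsets and staircases) for the objective of~\cite{sfedhp}. Two offset vectors per client split each envelope into a smooth part and a separable part. Each edge server describes the sum of its separable parts by a short monotone staircase.

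(2) We prove that \texttt{sFedOS} converges at an accelerated linear rate for every $S$. The rate does not depend on $\gamma_1$, $\gamma_2$ or $\rho$, and it does not deteriorate as $\lb\to\infty$ (Theorem~\ref{th:sc}). To our knowledge, this rate was previously available only when $\lb$ or $\gamma_1/\rho$ is $\mathcal O(L)$.

(3) For nonconvex losses we obtain a $1/T$ rate whose constant is free of $\gamma_1,\gamma_2,\rho$ and $\lb$, with no assumption on heterogeneity (Theorem~\ref{th:nc}).

(4) We adapt the standard chain construction to show that the rate in (2) is optimal, for every choice of the penalties (Theorem~\ref{th:low}).

\subsection{Organization and Main Notation}
Section~\ref{sec:rel} reviews earlier work, and Section~\ref{sec:alg} gives the problem and the algorithms. Section~\ref{sec:conv} states the theorems and the lemmas behind them. Section~\ref{sec:cmp} compares the bounds and Section~\ref{sec:end} concludes. The longer proofs are in the Appendix. The symbols $C$, $\mathcal O$ and $\Omega$ involve absolute constants only.

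\begin{center}
\begin{tabular}{lc}
\toprule
Definition & Notation\\
\midrule
Edge servers, clients per edge, edges per round & $N$, $J$, $S$\\
Client $j$ of edge $i$; mean over all $NJ$ clients & $c=(i,j)$; $\avg$\\
Global and personalized models in $\mathbb R^d$ & $w$, $\theta_c$\\
Effective personalization weight & $\lb=\lambda_1\lambda_2/(\lambda_1+\lambda_2)$\\
Strong convexity of the objective & $\mu_F=\lb\mu/(\lb+\mu)$\\
Condition parameter of the problem without penalties & $\kappa=1+\min\{L,\lb\}/\mu$\\
Known upper bound on $\|w^0-w^*\|$ & $R$\\
Bregman divergence & $D_p(u,v)=p(u)-p(v)-\ip{\nabla p(v)}{u-v}$\\
\bottomrule
\end{tabular}
\end{center}

\section{Related Work}\label{sec:rel}
Moreau envelopes were used for personalized FL in pFedMe~\cite{pfedme}, and sharper analyses appear in~\cite{mish,yu}. The closest result to ours is by Hanzely et al.~\cite{hanzely}. Without sparsity, and with one server that hears from every client, they show that the optimal number of rounds is of order $\sqrt{\min\{L,\lb\}/\mu}\,\log(1/\epsilon)$. PerMFL~\cite{permfl} has a non-accelerated linear rate for a multi-tier objective, also without sparsity.

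Composite FL~\cite{yuan,huang,dai} treats a regularizer that acts on the shared model and is known to the server. This covers $\gamma_2$ but not $\gamma_1$. When the nodes have different nonsmooth terms, dimension-free linear rates are impossible in general~\cite{alghunaim}. Our proofs use the fact that the penalty is separable.

Several of our tools are borrowed. The cloud's solver is a form of mini-batch Katyusha~\cite{katyusha}, and Lemma~\ref{lem:inner} rearranges its analysis. Geometric grids are a known way to summarize monotone functions of one variable~\cite{halman}. What we add is a rounding and recentering rule under which a grid of constant ratio is enough, whatever the condition number. The nonconvex method uses minima of exponential variables, as do distributed counting algorithms~\cite{cohen,mosk} and event-driven samplers~\cite{bps}. The lower bound follows~\cite{arjevani,woodworth,hanzely}; a chain with hidden owners is used for capped participation in~\cite{wang}.

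\section{Sparse Federated Learning with Offsets and Staircases (sFedOS)}\label{sec:alg}
\subsection{\texttt{sFedOS}: Problem Formulation}
Let $\phi_\rho(x)=\rho\sum_{k=1}^d\log\cosh(x_k/\rho)$ for $\rho>0$. We also allow $\phi_0(x)=\|x\|_1$. Put $h=\gamma_1\phi_\rho$ and $\psi=\gamma_2\phi_\rho$. The objective of~\cite{sfedhp} is
\[
F(w)=\avg\min_{\varphi,\theta}\Big\{\ell_c(\theta)+h(\theta)+\frac{\lambda_1}2\|\theta-\varphi\|^2+\frac{\lambda_2}2\|\varphi-w\|^2\Big\}+\psi(w).
\]
Minimizing over $\varphi$ gives $F=f+\psi$, where $f=\avg f_c$ and
\begin{equation}\label{eq:fc}
f_c(w)=\min_\theta\Big\{\ell_c(\theta)+h(\theta)+\frac{\lb}2\|\theta-w\|^2\Big\}.
\end{equation}
Let $\hat\theta_c(w)$ be the minimizer in \eqref{eq:fc}. We also need the envelope of the penalty alone,
\[
H(u)=\min_\theta\Big\{h(\theta)+\frac{\lb}2\|\theta-u\|^2\Big\},\qquad \nabla H(u)=\lb\big(u-\prox_{h/\lb}(u)\big).
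\]
It is convex, $\lb$-smooth and separable over coordinates, and its partial derivatives lie in $[-\gamma_1,\gamma_1]$.

\begin{assumption}[Strong convexity and smoothness]\label{as:1}
The losses are differentiable, and one of the following holds.
(a) Each $\ell_c$ is $\mu$-strongly convex and $L$-smooth, where $L=\infty$ is allowed.
(b) Each $\ell_c$ is $L$-smooth, $\lb\ge2L$, and $\Delta_F=F(w^0)-\inf F$ is finite.
\end{assumption}

\begin{assumption}[Local accuracy]\label{as:2}
A fresh mini-batch gives an unbiased estimate $\tilde\nabla\ell_c(\theta)$ of the gradient with variance at most $\sigma^2$, independently across clients. Given $w$, a client can compute $\tilde\theta_c(w)$ with $\E\|\tilde\theta_c(w)-\hat\theta_c(w)\|^2\le\delta^2$.
\end{assumption}

With $L=\infty$, part (a) is the strong convexity assumption of~\cite{sfedhp}. The condition $\lb\ge2L$ in (b) follows from the requirement $\lambda_1\lambda_2/\sqrt{\lambda_1^2+\lambda_2^2}>4(L+\gamma_1/\rho)$ of~\cite[Lemma 4]{sfedhp}. Our $\sigma^2$ is $\gamma_\ell^2/|\mathcal D|$ in their notation, and $\delta$ plays the same role as in \eqref{eq:old}. Both can be reduced by local work alone.

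In a \emph{cloud round}, the cloud selects at most $S$ edge servers, sends each a message and receives a reply. Between these two messages, an edge server may work with its clients. A \emph{sweep} visits all edge servers and takes $P=\lceil N/S\rceil$ rounds. Nodes keep their state between rounds.

\subsection{\texttt{sFedOS}: Algorithm}
Let Assumption~\ref{as:1}(a) hold, let $w^*$ minimize $F$, and let $\theta_c^*=\hat\theta_c(w^*)$. The box $\mathcal X=\{w:\|w-w^0\|_\infty\le R\}$ contains $w^*$. Write $\psi_{\mathcal X}$ for $\psi$ plus the indicator function of $\mathcal X$. The method has three levels.

\emph{Client level: offsets.} Put $a_c^*=w^*-\theta_c^*$ and $b_c^*=\nabla\ell_c(\theta_c^*)/\lb$. By Theorem~\ref{th:split} below, $w^*$ also minimizes
\begin{equation}\label{eq:sur}
\avg\ell_c(w-a_c)+\avg H(w-b_c)+\psi(w)
\end{equation}
when $(a_c,b_c)=(a_c^*,b_c^*)$. The first term is $L$-smooth and the other two are separable. Each client keeps estimates $a_c,b_c$ of its offsets and updates them once per phase.

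\emph{Edge level: staircases.} Edge $i$ must describe the map $A_i(u)=\frac1J\sum_j\nabla H(u-b_{(i,j)})$ to the cloud. It does so one coordinate at a time, around a center $(x,s)$, where $x$ lies in the range of that coordinate in $\mathcal X$ and $|s|\le\gamma_1$. The center need not lie on the graph of $A_i$.

Fix an integer $B\ge1$. Let $Q$ round away from zero to the grid $\{0\}\cup\{\pm2^{-B}(17/16)^l:l=0,1,\dots\}$. Write
\[
t\preceq t'\quad\text{if $t$ lies between $0$ and $t'$, inclusive, and}\quad|t'|\le\tfrac{17}{16}|t|+2^{-B}.
\]
Then $t\preceq Q(t)$, the relation $\preceq$ is closed, and each set $\{t':t\preceq t'\}$ is an interval. In the chosen coordinate, the function
\[
v(t)=\frac{A_i(x+2Rt)-s}{2\gamma_1},\qquad|t|\le1,
\]
is continuous and nondecreasing, with values in $[-1,1]$. So the points $(Q(t),Q(v(t)))$ form a finite increasing chain. Join consecutive points by a horizontal and then a vertical segment, and extend both ends horizontally. In the original units this \emph{staircase} is the graph of a maximal monotone map $\hat A_i$. It is a monotone path on a grid with $\mathcal O(B)$ lines, so it is specified by its center and $\mathcal O(B)$ bits, whatever $J$ is.

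Every point $(t',v')$ of the staircase with $|t'|\le1$ has a parameter $t$ such that
\begin{equation}\label{eq:wit}
t\preceq t'\quad\text{and}\quad v(t)\preceq v'.
\end{equation}
Indeed, two consecutive points of the chain come from adjacent intervals of parameters. By closedness, the common endpoint of these intervals satisfies \eqref{eq:wit} for both points, and hence for the whole rectangle that they span. We call $x+2Rt$ a \emph{witness} of the point. If $\gamma_1=0$, we take $\hat A_i=0$ and use $x$ as the witness.

\emph{Cloud level: accelerated solver.} The routine $\textsc{Solve}$ takes convex $L_p$-smooth functions $p_i$ held by the edges, a maximal monotone map $\mathcal M$ known to the cloud, a number $\alpha>0$ and two points $y_0,z_0$. Let $p=\frac1N\sum_ip_i$, $\omega=1+N/S^2$, and
\[
\tau_1=\min\Big\{\frac12,\sqrt{\frac{\omega\alpha}{L_p}}\Big\},\quad\tau_2=\frac1{2S},\quad\tau_3=1-\tau_1-\tau_2,\quad\eta=\frac1{4L_p\tau_1},\quad K=\Big\lceil\frac{32\omega}{\tau_1}\Big\rceil.
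\]
For $k=0,\dots,K-1$, it draws a uniform set $\mathcal S_k$ of $S$ edges and computes
\begin{equation}\label{eq:solve}
\begin{aligned}
u_k&=\tau_1z_k+\tau_2v_k+\tau_3y_k,\\
G_k&=\nabla p(v_k)+\tfrac1S\textstyle\sum_{i\in\mathcal S_k}\big(\nabla p_i(u_k)-\nabla p_i(v_k)\big)+\zeta_k,\\
z_{k+1}&=z_k-\eta(G_k+\xi_{k+1})\quad\text{with}\quad\xi_{k+1}\in\mathcal M(z_{k+1}),\\
y_{k+1}&=u_k+\tau_1(z_{k+1}-z_k).
\end{aligned}
\end{equation}
The third line is a resolvent step, and $\zeta_k$ stands for the error of the local computations. The steps are grouped in blocks of $P$. In the first block $v_k=y_0$. In each later block, $v_k$ is the mean of the $P$ points $y$ produced in the previous block. One sweep per block gives $\nabla p(v_k)$. The routine returns $(y_k,z_k,\xi_k)$ for a uniform $k\in\{1,\dots,K\}$, and it uses at most $2K+P$ rounds.

\begin{algorithm}[ht]
\caption{\texttt{sFedOS} for $\lb\ge128L$, with $\alpha=\mu/2$}\label{alg}
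\textbf{Initialize:} $y=z=x_i=w^0$. Client $c$ computes $\theta=\tilde\theta_c(w^0)$ and sets $a_c=w^0-\theta$, $b_c=\tilde\nabla\ell_c(\theta)/\lb$.\\
\textbf{One phase} (a superscript $+$ marks the new state):
\begin{enumerate}
\item In one sweep, each client $c=(i,j)$ computes
\[
g_c=\tilde\nabla\ell_c(y-a_c),\quad s_c=\nabla H(x_i-b_c),\quad a_c^+=(g_c+s_c)/\lb,\quad b_c^+=g_c/\lb.
\]
Edge $i$ puts $s_i=\frac1J\sum_js_c$. It uploads the staircase $\hat A_i$ of $u\mapsto\frac1J\sum_j\nabla H(u-b_c^+)$ with center $(x_i,s_i)$.
\item The cloud runs $\textsc{Solve}$ from $(y,z)$, using fresh mini-batch gradients, with $L_p=L$ and
\[
p_i(w)=\frac1J\sum_j\ell_c(w-a_c^+)-\frac\alpha2\|w\|^2,\qquad\mathcal M(w)=\alpha w+\frac1N\sum_i\hat A_i(w)+\partial\psi_{\mathcal X}(w).
\]
It obtains $(y^+,z^+,\xi)$ and writes $\xi=\alpha z^++\frac1N\sum_i\hat s_i+\nu$ with $\hat s_i\in\hat A_i(z^+)$ and $\nu\in\partial\psi_{\mathcal X}(z^+)$.
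\item Edge $i$ receives $(z^+,\hat s_i)$ in the next sweep. In each coordinate, it takes a witness of this point as $x_i^+$.
\end{enumerate}
\textbf{Output after $t$ phases:} $w^t=z$ and $\theta_c^t=\prox_{h/\lb}(z-b_c)$.
\end{algorithm}

Algorithm~\ref{alg} combines the three levels. Each coordinate of $x_i^+$ lies between those of $x_i$ and $z^+$, so all $x_i$ stay in $\mathcal X$ and the witnesses exist. The resolvent step consists of $d$ scalar problems.

If $\lb<128L$, which includes $L=\infty$, no splitting is needed. A phase is then one call of $\textsc{Solve}$ on $F$ itself, started from the previous $(y,z)$ and initially from $(w^0,w^0)$. It uses $\alpha=\mu_F$, $L_p=\lb$, $p_i=\frac1J\sum_jf_c-\frac\alpha2\|\cdot\|^2$ and $\mathcal M(w)=\alpha w+\partial\psi_{\mathcal X}(w)$, and it estimates $\nabla f_c(w)$ by $\lb(w-\tilde\theta_c(w))$. The output is $w^t=z$ and $\theta_c^t=\tilde\theta_c(z)$. This case is essentially~\cite{katyusha}.

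\subsection{An Algorithm for Nonconvex Losses}\label{sec:race}
Let Assumption~\ref{as:1}(b) hold. At the current point $w$, each client computes $g_c=\tilde\nabla\ell_c(\tilde\theta_c(w))$. Edge $i$ forms the separable, $3L$-strongly convex model
\[
M_i(u)=\frac1J\sum_j\big[\ip{g_c}{u}+H(u-g_c/\lb)\big]+\psi(u)+\frac{3L}2\|u-w\|^2.
\]
Let $M=\frac1N\sum_iM_i$. One iteration consists of three sweeps, each with one uploaded vector per edge. We describe it for a single coordinate, with a prime denoting the right derivative.
\begin{enumerate}
\item The cloud computes $\partial M(w)$. If this contains $0$, then $w^+=w$. Otherwise, after reflecting the axis if necessary, $r=-M'(w)>0$.
\item Edge $i$ receives $r$, draws an independent standard exponential variable $E_i$, and returns
\[
U_i=\min\{u\ge w:M_i'(u)-M_i'(w)\ge NrE_i\}.
\]
\item The cloud takes $U=\min_iU_i$ and computes $\partial M(U)$. It sets $w^+=U$ if the left derivative of $M$ at $U$ is at most $0$, and $w^+=w$ otherwise.
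\end{enumerate}

\section{Convergence Analysis}\label{sec:conv}
\subsection{Convergence Theorems}
We begin with the identity on which both algorithms rest. Define $\Psi(u,g)=g+\nabla H(u-g/\lb)$.

\begin{theorem}\label{th:split}
Let Assumption~\ref{as:1} hold, and put $g_c(w)=\nabla\ell_c(\hat\theta_c(w))$. Then
\[
\hat\theta_c(w)=\prox_{h/\lb}\big(w-g_c(w)/\lb\big),\qquad\nabla f_c(w)=\lb(w-\hat\theta_c(w))=\Psi(w,g_c(w)),
\]
and $\Psi$ is $1$-Lipschitz in $g$. In case (a), $\hat\theta_c$ is $1$-Lipschitz, and $f_c$ is $\lb$-smooth and $\mu_F$-strongly convex. In case (b), $g_c(\cdot)$ is $2L$-Lipschitz.
\end{theorem}
\begin{proof}
The formula $\nabla f_c=\lb(w-\hat\theta_c)$ and the claims in case (a) are standard properties of Moreau envelopes of convex and weakly convex functions~\cite{rw}. The optimality condition of \eqref{eq:fc} is $\lb(w-g_c(w)/\lb-\hat\theta_c)\in\partial h(\hat\theta_c)$, which is the first identity. Since $\Psi(u,g)=\lb(u-\prox_{h/\lb}(u-g/\lb))$, the second identity follows, and $\Psi$ is $1$-Lipschitz in $g$. In case (b), problem \eqref{eq:fc} is $(\lb-L)$-strongly convex, so $\hat\theta_c$ has Lipschitz constant $\lb/(\lb-L)\le2$.
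\end{proof}

The smoothness constant $\lb$ is attained. Take $\rho=0$, $\gamma_1>0$ and $\ell_c=\frac\mu2\|\cdot-m_c\|^2$. The curvature of $f_c$ is then $\lb$ in the coordinates where $\hat\theta_c$ is thresholded to zero, and $\mu_F$ in the others. Thus $f$ can have condition number $1+\lb/\mu$ even when $L=\mu$. Our main theorem avoids this quantity in the rate. Define
\[
\mathcal T(\kappa)=\frac NS+\Big(1+\frac{\sqrt N}S\Big)\sqrt\kappa .
\]

\begin{theorem}[Strongly convex convergence]\label{th:sc}
Let Assumptions~\ref{as:1}(a) and~\ref{as:2} hold with $\delta\le R$, and let $\gamma_1,\gamma_2,\rho\ge0$ be arbitrary. Each phase of \texttt{sFedOS} takes $\mathcal O(\mathcal T(\kappa))$ cloud rounds. Each message consists of $\mathcal O(1)$ vectors and $\mathcal O(dB)$ bits. After $t\ge1$ phases,
\begin{align*}
(a)\quad&\mu_F\E\|w^t-w^*\|^2+\frac{\mu_F}{\lb}\E[F(w^t)-F(w^*)]\le C(2^{-t}\lb R^2+\mathcal N),\\
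(b)\quad&\mu_F\avg\E\|\theta_c^t-\theta_c^*\|^2\le C(2^{-t}\lb R^2+\mathcal N),
\end{align*}
where
\[
\mathcal N=\frac{\sigma^2}{\lb}+\frac{\sigma^2}{\mu SJ}+2^{-B}dR\gamma_1\quad\text{if }\lb\ge128L,
\qquad\mathcal N=\frac{\lb^2\delta^2}{\mu_F}\quad\text{otherwise}.
\]
\end{theorem}

The term $\mathcal N$ can be made as small as desired without extra rounds. With accurate local computations and $B=\mathcal O(\log(2+d\gamma_1/(\mu R\epsilon)))$, all models therefore reach mean squared error $\epsilon R^2$, for $\epsilon<1$, after
\begin{equation}\label{eq:T}
T=\mathcal O\Big(\mathcal T(\kappa)\log\frac{2\lb}{\mu_F\epsilon}\Big)
\end{equation}
rounds. A staircase then has the size of a constant number of vectors stored with $B$ bits per entry. Part (b) gives convergence to the optimal personalized models, whereas~\cite[Theorem 2(b)]{sfedhp} only places them in a ball around $w^*$.

\begin{theorem}[Nonconvex convergence]\label{th:nc}
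Let Assumptions~\ref{as:1}(b) and~\ref{as:2} hold, and let $\gamma_1,\gamma_2,\rho\ge0$. Let $w^k$ be the iterates of Section~\ref{sec:race}, and put $\Gamma_k=\dist(0,\nabla f(w^k)+\partial\psi(w^k))$. For even $K$, after $T=3K\lceil N/S\rceil$ rounds,
\[
\frac2K\sum_{k=K/2+1}^K\E\,\Gamma_k^2\le C\Big(\frac{L\Delta_F}K+L^2\delta^2+\sigma^2\Big)+2\Big(\frac45\Big)^K\Gamma_0^2 .
\]
\end{theorem}

For $\rho>0$, $\Gamma_k$ equals $\|\nabla F(w^k)\|$, the measure used in~\cite[Theorem 3]{sfedhp}.

For the lower bound, consider algorithms that start at $w^0=0$ and learn about the losses only through queries to clients of selected edges. A query at $u$ returns $\ell_c(u)$, $\nabla\ell_c(u)$ and $\hat\theta_c(u)$. A reply is \emph{available} if it was obtained in an earlier round, or by the same edge in the current round. The algorithm is \emph{zero-respecting} if each query, and the output, vanish in every coordinate in which all available reply vectors vanish. It may select edges adaptively and at random. The number of queries and the size of the messages are not limited. With exact local computations, \texttt{sFedOS} is zero-respecting, because in an untouched coordinate every staircase passes through the origin.

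\begin{theorem}[Lower bound]\label{th:low}
Fix $N\ge2$, $J$, $S$, any $\gamma_1,\gamma_2,\rho\ge0$, parameters $\mu,L,\lb$ with $\kappa\ge3$, and $\epsilon<2^{-12}$. Suppose that a zero-respecting algorithm achieves $\E\|w-w^*\|^2\le\epsilon R^2$ in $T$ rounds for all $d$, all $R$, and all losses that satisfy Assumption~\ref{as:1}(a) and $\|w^*\|\le R$. Then
\[
T=\Omega\Big(\frac NS+\Big(1+\frac{\sqrt N}S\Big)\sqrt\kappa\,\log\frac1\epsilon\Big).
\]
\end{theorem}

This matches \eqref{eq:T} up to an absolute constant when $\kappa\ge\min\{N,N^2/S^2\}$ and $\epsilon\le\mu_F/\lb$. The first condition always holds under full participation.

\begin{remark}
The proofs of Theorems~\ref{th:sc} and~\ref{th:nc} use only that $h$ and $\psi$ are convex and separable, and that $h$ is $\gamma_1$-Lipschitz in each coordinate. If the edges must be drawn uniformly in every round, as in~\cite{sfedhp}, a sweep takes $\mathcal O((N/S)\log(2N))$ rounds in expectation. The round counts then grow by at most a factor $\mathcal O(\log(2N))$.
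\end{remark}

\subsection{Some Important Lemmas}
The first lemma makes no reference to the solution of the problem given to $\textsc{Solve}$. This lets us compare directly with $w^*$, although that problem has inexact offsets and rounded graphs.

\begin{lemma}[Cloud solver]\label{lem:inner}
Let $\bar p=p-\ip m\cdot-m_0$ be nonnegative, for some vector $m$ and number $m_0$. Suppose that $\E\|\zeta_k\|^2\le\zeta^2$ for all $k$. For every fixed $w$, the output $(y,z,\xi)$ of $\textsc{Solve}$ satisfies
\[
\E\Big[\bar p(y)+\ip{\xi+m}{z-w}-\frac\alpha4\|z-w\|^2\Big]\le\bar p(w)+\frac{\bar p(y_0)+\alpha\|z_0-w\|^2}{16}+\frac{\zeta^2}\alpha .
\]
\end{lemma}

Next, put $g_c^*=\nabla\ell_c(\theta_c^*)$, $s_c^*=\nabla H(w^*-b_c^*)$ and $s_i^*=\frac1J\sum_js_c^*$. Theorem~\ref{th:split} gives
\begin{equation}\label{eq:opt}
\lb a_c^*=g_c^*+s_c^*,\qquad\nu^*:=-\nabla f(w^*)=-\avg(g_c^*+s_c^*)\in\partial\psi(w^*).
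\end{equation}
Let $\ell_c^\circ=\ell_c-\frac\alpha2\|\cdot\|^2$. We measure a state of Algorithm~\ref{alg}, with $s_c=\nabla H(x_i-b_c)$, by the nonnegative quantities
\begin{align*}
\mathcal A&=\avg D_{\ell_c^\circ}(y-a_c,\theta_c^*),&
\mathcal B&=\avg\ip{s_c-s_c^*}{(x_i-b_c)-(w^*-b_c^*)},\\
\mathcal Z&=\alpha\|z-w^*\|^2,&
\mathcal Q&=\avg\big(L\|a_c-a_c^*\|^2+\lb\|b_c-b_c^*\|^2\big),
\end{align*}
and $\mathcal C=\psi(z)-\psi(w^*)-\ip{\nu^*}{z-w^*}$.

\begin{lemma}[Staircase error]\label{lem:stair}
In every phase,
\[
\frac1N\sum_i\ip{\hat s_i-s_i^*}{z^+-w^*}\ge\frac{\mathcal B^+}2-\lb\avg\|b_c^+-b_c^*\|^2-\frac{\mathcal B+\lb\avg\|b_c^+-b_c\|^2}{16}-9\cdot2^{-B}dR\gamma_1 .
\]
\end{lemma}

\begin{lemma}[Offset error]\label{lem:off}
Given the state at the start of a phase, $\E\,\mathcal Q^+\le(8L/\lb)(\mathcal A+\mathcal B)+2\sigma^2/\lb$.
\end{lemma}

\begin{lemma}[Exponential race]\label{lem:race}
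Given the models $M_i$, an iteration of Section~\ref{sec:race} satisfies
\[
M(w^+)\le M(w)-\tfrac{3L}2\|w^+-w\|^2,\qquad\E\dist(0,\partial M(w^+))^2\le(1-e^{-1})\dist(0,\partial M(w))^2 .
\]
\end{lemma}

Lemma~\ref{lem:stair} says that rounding costs a fixed fraction of the previous error, with no condition number. Lemma~\ref{lem:off} says that a large $\lb$ makes the offsets easier to learn. Together with Lemma~\ref{lem:inner}, they show that a phase halves $\mathcal A+\mathcal B+\mathcal Z+\mathcal Q$. Lemma~\ref{lem:race} is the basis of Theorem~\ref{th:nc}.

\section{Performance Comparison}\label{sec:cmp}
Our comparison is theoretical. The table gives the order of the number of cloud rounds per halving of the error, with exact local computations and messages of the size of $\mathcal O(1)$ vectors. The middle rows are what we obtain by applying known methods to $F$. We write $L_\rho=\min\{L+\gamma_1/\rho,\lb\}$ for the resulting smoothness bound on $f_c$.

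\begin{center}
\begin{tabular}{ll}
\toprule
Method & Rounds per halving\\
\midrule
\texttt{sFedHP}~\cite{sfedhp} & no linear rate, see \eqref{eq:old}\\
Mini-batch Katyusha~\cite{katyusha} on $f+\psi$ & $\mathcal T(1+L_\rho/\mu)$\\
Joint method of~\cite{hanzely}, forwarding all client vectors & $(NJ/S)\sqrt\kappa$\\
The same, with its proximal step found by bisection & $(N/S)\sqrt\kappa$ times a logarithm\\
\texttt{sFedOS} (Theorem~\ref{th:sc}) & $\mathcal T(\kappa)$\\
\bottomrule
\end{tabular}
\end{center}

For the exact $\ell_1$-norm and $\lb\ge L$, the gain over the second row is up to $\sqrt{\lb/L}$, which is unbounded. The gain over the next two rows is at least of order $\min\{\sqrt N,N/S,\sqrt\kappa\}$. For example, let $\rho=0$, $S=1$, $L=N\mu$ and $\lb\ge NL$. Then \texttt{sFedOS} needs $\mathcal O(N)$ rounds per halving, and each of the other bounds is $\Omega(N^{3/2})$.

For nonconvex losses and $S=N$, proximal gradient descent on $F$ has rate $L_\rho\Delta_F/T$. Accelerated proximal point methods~\cite{carmon} improve this to $\sqrt{LL_\rho}\,\Delta_F/T$, up to logarithms. Theorem~\ref{th:nc} gives $L\Delta_F/T$, without the logarithmic factor that bisection would add.

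\section{Conclusion}\label{sec:end}
The sparse hierarchical objective of~\cite{sfedhp} can be minimized at the optimal linear rate of the same objective without penalties. In the strongly convex bound, the penalties affect only the number of bits per coordinate, and only logarithmically. Some limits remain. The lower bound covers zero-respecting methods only. Both algorithms need sweeps, so they give no guarantee before every edge has been visited. For a fixed local accuracy, the noise term in our bound on function values carries a factor $\lb/\mu_F$ that \eqref{eq:old} does not have. Finally, we do not claim that the dependence on $N/S$ in Theorem~\ref{th:nc} is optimal.

\appendix[Proof of the Results]
We use two standard facts about a convex $\beta$-smooth function $q$:
\begin{equation}\label{eq:coco}
\|\nabla q(u)-\nabla q(v)\|^2\le2\beta D_q(u,v),\qquad D_q(u',v)\le2D_q(u,v)+\beta\|u'-u\|^2 .
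\end{equation}
The second follows from the first by expanding $D_q(\cdot,v)$ around $u$ and applying Young's inequality.

\subsection*{Proof of Lemma~\ref{lem:inner}}
\begin{proof}
Let $e_k=G_k-\zeta_k-\nabla p(u_k)$. Given the past, $e_k$ has mean zero, and by \eqref{eq:coco} its second moment is at most $(2L_p/S)D_p(v_k,u_k)$. We have $y_{k+1}=\tau_1z_{k+1}+\tau_2v_k+\tau_3y_k$. Smoothness at $u_k$ and convexity therefore give
\[
\bar p(y_{k+1})\le\tau_1\big[\bar p(w)+\ip{\nabla\bar p(u_k)}{z_{k+1}-w}\big]+\tau_2\big[\bar p(v_k)-D_p(v_k,u_k)\big]+\tau_3\bar p(y_k)+\frac{\tau_1}{8\eta}\|z_{k+1}-z_k\|^2 .
\]
By \eqref{eq:solve}, $\nabla\bar p(u_k)=(z_k-z_{k+1})/\eta-(\xi_{k+1}+m)-e_k-\zeta_k$. We substitute this and use
\begin{align*}
2\ip{z_k-z_{k+1}}{z_{k+1}-w}&=\|z_k-w\|^2-\|z_{k+1}-w\|^2-\|z_{k+1}-z_k\|^2,\\
-\E\ip{e_k}{z_{k+1}-w}&=-\E\ip{e_k}{z_{k+1}-z_k}\le\eta\E\|e_k\|^2+\tfrac1{4\eta}\E\|z_{k+1}-z_k\|^2,\\
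-\ip{\zeta_k}{z_{k+1}-w}&\le\tfrac1\alpha\|\zeta_k\|^2+\tfrac\alpha4\|z_{k+1}-w\|^2 .
\end{align*}
The terms in $\|z_{k+1}-z_k\|^2$ have a nonpositive sum. The terms in $D_p(v_k,u_k)$ cancel, because $2L_p\tau_1\eta/S=\tau_2$. Put $Y_k=\E\bar p(y_k)$, $V_k=\E\bar p(v_k)$, $Z_k=\E\|z_k-w\|^2$ and $\Xi_k=\E\ip{\xi_k+m}{z_k-w}-\frac\alpha4Z_k$. Then
\[
Y_{k+1}+\tau_1\Xi_{k+1}\le\tau_3Y_k+\tau_2V_k+2L_p\tau_1^2(Z_k-Z_{k+1})+\tau_1\big(\bar p(w)+\zeta^2/\alpha\big).
\]
Since $\bar p$ is convex and nonnegative, $\sum_{k<K}V_k\le PY_0+\sum_{k=1}^KY_k$. Also $\tau_3+\tau_2P\le\omega$ and $L_p\tau_1^2\le\omega\alpha$. Summing over $k$ and dividing by $K\tau_1\ge32\omega$ yields
\[
\frac1K\sum_{k=1}^K(Y_k+\Xi_k)\le\frac{Y_0+2\alpha Z_0}{32}+\bar p(w)+\frac{\zeta^2}\alpha .\qedhere
\]
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:stair}}
\begin{proof}
The claim is tr. if $\gamma_1=0$, since the left side and $\mathcal B^+$ vanish. Otherwise, fix an edge and a coordinate. We drop the index $i$ and regard $H$ as a scalar function. Let $s_c^+=H'(x^+-b_c^+)$ and $s^+=\frac1J\sum_js_c^+$. By \eqref{eq:wit}, there are $\beta_1,\beta_2\in[0,1/16]$, $|e_1|\le2R\,2^{-B}$ and $|e_2|\le2\gamma_12^{-B}$ such that
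\[
z^+=x^++\beta_1(x^+-x)+e_1,\qquad\hat s=s^++\beta_2(s^+-s)+e_2 .
\]
We have $|z^+-w^*|\le2R$ and $s,s^+,s^*\in[-\gamma_1,\gamma_1]$. Expanding the product gives
\begin{equation}\label{eq:exp}
(\hat s-s^*)(z^+-w^*)\ge(s^+-s^*)(x^+-w^*)-\beta_2I_1-\beta_1I_2-\beta_1\beta_2I_3-9\cdot2^{-B}R\gamma_1,
\end{equation}
where
\[
I_1=(s^+-s)(w^*-x^+),\qquad I_2=(s^+-s^*)(x-x^+),\qquad I_3=(s^+-s)(x-x^+).
\]
Because we round away from the center, $\beta_1$ and $\beta_2$ are nonnegative. So we only need upper bounds on $I_1,I_2,I_3$.

For all real $u,v,u'$, the three-point identity reads $(H'(u')-H'(v))(u-u')=D_H(u,v)-D_H(u,u')-D_H(u',v)$. By \eqref{eq:coco} and Young's inequality, $(H'(u')-H'(v))e\le D_H(u',v)+\lb e^2/2$ for every $e$. Hence
\begin{equation}\label{eq:three}
(H'(u')-H'(v))(u-u'+e)\le D_H(u,v)+\tfrac{\lb}2e^2 .
\end{equation}
Let $X_c=x-b_c$, $X_c^+=x^+-b_c^+$ and $X_c^*=w^*-b_c^*$. Three applications of \eqref{eq:three} with $u'=X_c^+$ give
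\begin{align*}
(s_c^+-s_c)(w^*-x^+)&\le D_H(X_c^*,X_c)+\tfrac{\lb}2(b_c^+-b_c^*)^2,\\
(s_c^+-s_c^*)(x-x^+)&\le D_H(X_c,X_c^*)+\tfrac{\lb}2(b_c^+-b_c)^2,\\
(s_c^+-s_c)(x-x^+)&\le\tfrac{\lb}2(b_c^+-b_c)^2 .
\end{align*}
The means of the left sides over $j$ are $I_1,I_2,I_3$. The right sides are nonnegative, and the two divergences add up to $(s_c-s_c^*)(X_c-X_c^*)$. So the three subtracted products in \eqref{eq:exp} total at most
\[
\frac1{16J}\sum_j\Big[(s_c-s_c^*)(X_c-X_c^*)+\tfrac{\lb}2(b_c^+-b_c^*)^2+\lb(b_c^+-b_c)^2\Big].
\]
For the leading term, note that $(s_c^+-s_c^*)^2\le\lb(s_c^+-s_c^*)(X_c^+-X_c^*)$ and $x^+-w^*=(X_c^+-X_c^*)+(b_c^+-b_c^*)$. By Young's inequality,
\[
(s_c^+-s_c^*)(x^+-w^*)\ge\tfrac12(s_c^+-s_c^*)(X_c^+-X_c^*)-\tfrac{\lb}2(b_c^+-b_c^*)^2 .
\]
Insert these bounds in \eqref{eq:exp}, sum over the coordinates, and average over the edges.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:off}}
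\begin{proof}
By \eqref{eq:opt}, $\lb(a_c^+-a_c^*)=(g_c-g_c^*)+(s_c-s_c^*)$. Also $\lb(b_c^+-b_c^*)=g_c-g_c^*$. Since $\lb\ge2L$,
\[
\mathcal Q^+\le\frac2{\lb}\avg\|g_c-g_c^*\|^2+\frac{2L}{\lb^2}\avg\|s_c-s_c^*\|^2 .
\]
Cocoercivity of $\nabla H$ gives $\avg\|s_c-s_c^*\|^2\le\lb\mathcal B$. Since $\alpha=\mu/2$, we have $D_{\ell_c}\le2D_{\ell_c^\circ}$. So \eqref{eq:coco} gives $\avg\E\|g_c-g_c^*\|^2\le4L\mathcal A+\sigma^2$, and the claim follows.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:race}}
\begin{proof}
Both claims add over coordinates, so consider one coordinate with $r=-M'(w)>0$. If $U$ is accepted, then $M$ has a nonpositive subgradient at $U\ge w$, and strong convexity gives the first claim. If $U$ is rejected, the first claim holds with equality.

For $u\ge w$, independence gives
\[
\Pr(U>u)=\prod_i\exp\Big(-\frac{M_i'(u)-M_i'(w)}{Nr}\Big)=\exp\Big(-\frac{M'(u)+r}r\Big).
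\]
Thus $U$ has the law of $\min\{u\ge w:M'(u)\ge r(E-1)\}$ for a single standard exponential variable $E$. For this representation, $r(E-1)\in\partial M(U)$.

If $E\le1$, then $U$ is accepted and $\dist(0,\partial M(U))\le r(1-E)$. If $E>1$ and $U$ is accepted, then $\partial M(U)$ contains a nonpositive and a positive number, so it contains $0$. If $U$ is rejected, the distance stays equal to $r$. The mean squared distance is therefore at most
\[
r^2\Big(\int_0^1(1-t)^2e^{-t}\,dt+e^{-1}\Big)=(1-e^{-1})r^2 .\qedhere
\]
\end{proof}

\subsection*{Proof of Theorem~\ref{th:sc}}
\begin{proof}
In both cases $L_p/\alpha=\mathcal O(\kappa)$. A phase thus takes $\mathcal O(P+\omega+\sqrt{\omega\kappa})=\mathcal O(\mathcal T(\kappa))$ rounds. By \eqref{eq:opt},
\begin{equation}\label{eq:gap}
F(z)-F(w^*)=D_f(z,w^*)+\mathcal C\le\tfrac{\lb}2\|z-w^*\|^2+\mathcal C .
\end{equation}

\emph{Case $\lb\ge128L$.} Let $W=\mathcal A+\mathcal B+\mathcal Z+\mathcal Q$, and condition on everything up to the end of Step 1 of a phase. The function
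\[
\bar p(w)=\avg D_{\ell_c^\circ}(w-a_c^+,\theta_c^*)
\]
is nonnegative. The difference $p-\bar p$ is affine, with slope $m=\avg g_c^*-\alpha w^*-\alpha\avg(a_c^+-a_c^*)$. Moreover, by \eqref{eq:coco},
\[
\bar p(y^+)=\mathcal A^+,\qquad\bar p(w^*)\le\tfrac L2\avg\|a_c^+-a_c^*\|^2,\qquad\bar p(y)\le2\mathcal A+L\avg\|a_c^+-a_c\|^2 .
\]
The error $\zeta_k$ is a sum of three uncorrelated means, each over at least $SJ$ clients. So we may take $\zeta^2=3\sigma^2/(SJ)$. By \eqref{eq:opt},
\[
\xi+m=\alpha(z^+-w^*)-\alpha\avg(a_c^+-a_c^*)+\frac1N\sum_i(\hat s_i-s_i^*)+(\nu-\nu^*).
\]
Since $w^*\in\mathcal X$, we have $\ip{\nu-\nu^*}{z^+-w^*}\ge\mathcal C^+$. With Young's inequality, this gives
\[
\ip{\xi+m}{z^+-w^*}\ge\tfrac34\mathcal Z^+-\alpha\avg\|a_c^+-a_c^*\|^2+\mathcal C^++\frac1N\sum_i\ip{\hat s_i-s_i^*}{z^+-w^*}.
\]
Now apply Lemma~\ref{lem:inner} with $w=w^*$, and Lemma~\ref{lem:stair}. We use $\alpha\le L/2$ and $\avg(L\|a_c^+-a_c\|^2+\lb\|b_c^+-b_c\|^2)\le2\mathcal Q+2\mathcal Q^+$ to obtain
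\[
\E\Big[\mathcal A^++\frac{\mathcal B^++\mathcal Z^+}2+\mathcal C^+\Big]\le\mathcal Q^++\frac{2\mathcal A+\mathcal B+\mathcal Z+2\mathcal Q+2\mathcal Q^+}{16}+\frac{6\sigma^2}{\mu SJ}+9\cdot2^{-B}dR\gamma_1 .
\]
Double this inequality, add $\mathcal Q^+$, and take the expectation over Step 1. The coefficient of $\E\mathcal Q^+$ on the right is $13/4$. Lemma~\ref{lem:off} then gives
\[
\E[W^++\mathcal C^+]\le\Big(\frac14+\frac{26L}{\lb}\Big)W+\frac{7\sigma^2}{\lb}+\frac{12\sigma^2}{\mu SJ}+18\cdot2^{-B}dR\gamma_1\le\frac W2+18\mathcal N .
\]
Hence $\E[W+\mathcal C]\le2^{-t}\E W_0+36\mathcal N$ after $t\ge1$ phases, where $W_0$ is the initial value.

Since $\hat\theta_c$ is $1$-Lipschitz and $\delta\le R$, we have $\E\|\tilde\theta_c(w^0)-\theta_c^*\|^2\le4R^2$. So initially $\E\|a_c-a_c^*\|^2\le9R^2$ and $\lb^2\E\|b_c-b_c^*\|^2\le4L^2R^2+\sigma^2$. By smoothness of $\ell_c$ and $H$, it follows that $\E W_0\le C(\lb R^2+\sigma^2/\lb)$.

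Part (a) now follows from \eqref{eq:gap} and $\mu_F\le2\alpha$. By Theorem~\ref{th:split}, $\theta_c^*=\prox_{h/\lb}(w^*-b_c^*)$. Therefore $\|\theta_c^t-\theta_c^*\|\le\|z-w^*\|+\|b_c-b_c^*\|$, which gives part (b).

\emph{Case $\lb<128L$.} Take $\bar p=D_p(\cdot,w^*)$ and $m=\nabla p(w^*)$, and let $W=\bar p(y)+\mathcal Z$ with $\alpha=\mu_F$. Then $\ip{\xi+m}{z^+-w^*}\ge\mathcal Z^++\mathcal C^+$, and we may take $\zeta=3\lb\delta$. Lemma~\ref{lem:inner} gives
\[
\tfrac34\E[W^++\mathcal C^+]\le\tfrac1{16}W+9\mathcal N .
\]
Also $W_0\le2\lb R^2$. Part (a) follows as before. Part (b) follows from $\E\|\theta_c^t-\theta_c^*\|^2\le2\delta^2+2\E\|z-w^*\|^2$.
\end{proof}

\subsection*{Proof of Theorem~\ref{th:nc}}
\begin{proof}
In iteration $k$, let $\hat f(u)=\avg[\ip{g_c}u+H(u-g_c/\lb)]$, $d_k=\|w^{k+1}-w^k\|$ and $\varepsilon_k=\avg\|g_c-g_c(w^k)\|$. Then $\E\varepsilon_k^2\le\varepsilon^2:=L^2\delta^2+\sigma^2$. Since $\nabla\hat f(u)=\avg\Psi(u,g_c)$, Theorem~\ref{th:split} gives
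\begin{equation}\label{eq:model}
\|\nabla\hat f(u)-\nabla f(u)\|\le2L\|u-w^k\|+\varepsilon_k\quad\text{for all }u.
\end{equation}
By the first part of Lemma~\ref{lem:race}, the function $\hat f+\psi$ decreases by at least $3Ld_k^2$. Integrating \eqref{eq:model} along the step gives
\[
F(w^{k+1})-F(w^k)\le-2Ld_k^2+\varepsilon_kd_k\le-Ld_k^2+\frac{\varepsilon_k^2}{4L}.
\]
Thus $L^2\sum_{k<K}\E d_k^2\le L\Delta_F+K\varepsilon^2/4$.

By \eqref{eq:model} again,
\[
\dist(0,\partial M(w^k))\le\Gamma_k+\varepsilon_k,\qquad\Gamma_{k+1}\le\dist(0,\partial M(w^{k+1}))+5Ld_k+\varepsilon_k .
\]
Let $\chi_k=(\E\Gamma_k^2)^{1/2}$ and $q_k=5L(\E d_k^2)^{1/2}+2\varepsilon$. Since $1-e^{-1}<(4/5)^2$, the second part of Lemma~\ref{lem:race} and Minkowski's inequality give $\chi_{k+1}\le\frac45\chi_k+q_k$. Unroll this recursion. Convolution with the sequence $(4/5)^k$ has norm at most $5$ on $\ell_2$, so
\[
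\sum_{k=K/2+1}^K\chi_k^2\le K\Big(\frac45\Big)^K\Gamma_0^2+50\sum_{k<K}q_k^2\le K\Big(\frac45\Big)^K\Gamma_0^2+C(L\Delta_F+K\varepsilon^2).
\]
Multiply by $2/K$.
\end{proof}

\subsection*{Proof of Theorem~\ref{th:low}}
\begin{proof}
All clients of edge $i$ receive the same loss $\ell_i$. Fix a large number $x_0>0$. For $k=1,\dots,d$, \emph{link} $k$ is the term $(x_k-x_{k-1})^2$. Give each link to exactly $g$ edges, and define
\[
f_i^0(x)=\frac{\mu_F}2\Big[\|x\|^2+\frac\kappa{48}\sum_{k\text{ held by }i}(x_k-x_{k-1})^2\Big],\qquad
\ell_i(\theta)=\max_x\Big\{f_i^0(x)-\frac{\lb}2\|x-\theta\|^2\Big\}.
\]
The Hessian $\Sigma$ of $f_i^0$ has its eigenvalues in $[\mu_F,\mu_F(1+\kappa/12)]$. The condition $\kappa\ge3$ implies $(1/L+1/\lb)^{-1}\ge\mu_F(1+\kappa/6)$. So $\ell_i$ is a quadratic whose Hessian $(\Sigma^{-1}-I/\lb)^{-1}$ has its eigenvalues in $[\mu,L]$. Its Moreau envelope is $f_i^0$.

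\emph{The solution.} Put $\Lambda=g\kappa/(48N)$ and $d=2\lfloor\frac18\sqrt\Lambda\ln(1/\epsilon)\rfloor$, and suppose for now that $d\ge2$. Define $\vartheta>0$ by $2\cosh\vartheta=2+1/\Lambda$, so that $\vartheta\le\Lambda^{-1/2}$. The minimizer of $\sum_if_i^0$ has coordinates
\[
x_0\,\frac{\cosh((d+\frac12-k)\vartheta)}{\cosh((d+\frac12)\vartheta)}\in[x_0e^{-d\vartheta},x_0]\subset[x_0\epsilon^{1/4},x_0].
\]
Subgradients of $\phi_\rho$ have norm at most $\sqrt d$. Adding $h$ therefore changes the gradient of each envelope by at most $\gamma_1\sqrt d$, and the two penalties move the minimizer by at most $(\gamma_1+\gamma_2)\sqrt d/\mu_F$. For large $x_0$, all coordinates of $w^*$ thus lie in $[x_0\epsilon^{1/4}/2,2x_0]$, and we take $R=2x_0\sqrt d$. If at least half of the output coordinates vanish with probability at least $1/2$, then
\begin{equation}\label{eq:fail}
\E\|w-w^*\|^2\ge R^2\sqrt\epsilon/64>\epsilon R^2 .
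\end{equation}

\emph{Progress in one contact.} The function $\ell_i+h$ splits over the runs of coordinates joined by the links of edge $i$. On a run that is not joined to $x_0$, a zero query gives a zero reply. Suppose that all earlier replies are supported on the first $k$ coordinates. We say that a selected edge \emph{tests} the links $k+1,k+2,\dots$ in order, until a test fails at a link $k'+1$ that it does not hold, or the chain ends at $k'=d$. Its replies are supported on the first $k'$ coordinates, and they do not depend on the owners of the links after $k'+1$.

\emph{Alternating owners.} Let $g=\lfloor N/2\rfloor$. Give the odd links to one set of $g$ edges and the even links to a disjoint set. Each round adds at most one coordinate. By \eqref{eq:fail}, $T>d/2=\Omega(\sqrt\kappa\log(1/\epsilon))$.

\emph{Hidden owners.} Let $g=1$, and give each link to an independent uniform edge. We let the algorithm make its $ST$ contacts one after another, which can only help it, and afterwards let it cycle through the edges. Each contact contains at most one failed test. The owner of a link is independent of everything seen before that link is first tested. So, conditionally on this past, the link causes at least $\lfloor N/2\rfloor$ failed tests with probability at least $1/2$.

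By comparison with a binomial variable, with probability at least $1/2$ this happens for at least $d/4$ of the first $d/2$ links. By \eqref{eq:fail}, averaged over the owners, $ST\ge\lfloor N/2\rfloor d/4$. That is, $T=\Omega(S^{-1}\sqrt{N\kappa}\log(1/\epsilon))$.

\emph{Visiting the edges.} Finally, take $d=N$ and $\ell_i(\theta)=\frac\mu2\|\theta-Nx_0\mathbf e_i\|^2$, where $\mathbf e_i$ is the $i$-th unit vector. Without penalties, every coordinate of the minimizer equals $x_0$, so \eqref{eq:fail} applies again. Coordinate $i$ stays zero until edge $i$ is selected. Hence $T>N/(2S)$. If $d=0$ in one of the two chain constructions, the bound claimed there is $\mathcal O(N/S)$ and follows from this one. The maximum of the three bounds gives the theorem.
\end{proof}

\end{document}
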